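# Exact Ergodicity Thresholds for Graph Coloring via Shallow Bridging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bridging makes a sampler on a constrained space ergodic by letting it erase variables and fill them in again. Its guarantee uses one level per variable, and the transition probabilities at high levels are generally intractable. We ask how many levels are actually needed, and answer exactly for proper $q$-colorings of graphs without short cycles. For every $k$ and all large $\Delta$, a hierarchy with $k$ levels is ergodic on all graphs of maximum degree at most $\Delta$ and girth at least $2k+2$ if and only if

$$q\ \ge\ \Big\lfloor \frac{k+1}{2k}\,\Delta\Big\rfloor+2 .$$

The case $k=1$ is the classical condition $q\ge\Delta+2$ for Gibbs sampling. The proof finds a route from any coloring to the root of the full hierarchy and simulates it within the first $k$ levels. As an application, all colorings of a triangle-free graph with $(5/8+o(1))\Delta$ colors are connected by Kempe changes on at most four vertices.

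## 1 Introduction

Hard constraints can disconnect the state space of a Markov chain that uses local updates. Lin and Fisher (2012), whose motivating example is graph coloring, repair this with *bridges*: partial assignments that the chain enters by erasing variables and leaves by filling them in. Their hierarchy has one level for each possible number of erased variables. It is ergodic because every state leads to the root, where nothing is assigned.

This guarantee is expensive. Filling in a variable requires a sum over all completions of the bridge, so Lin and Fisher use estimates that change during the run. If the hierarchy stops at a constant level $k$, each sum has at most $q^k$ terms and no estimates are needed. The root, however, is then out of reach. This raises a question: *how much ergodicity does each additional level buy?*

For $q$-colorings of a graph of maximum degree $\Delta$, the relevant results are of three kinds. (1) *Single-vertex updates* connect all colorings when $q\ge\Delta+2$ (Jerrum, 1995). They can fail at $q=\Delta+1$, and Feghali et al. (2016) describe exactly how. (2) *Kempe changes*, which exchange two colors on a two-colored component of any size, connect all colorings of a connected graph when $q\ge\Delta\ge3$, except for the triangular prism (Feghali et al., 2017; Bonamy et al., 2019). (3) *Typical colorings* of sparse graphs remain flexible with far fewer colors (Hurley and Pirot, 2023). Ergodicity, however, concerns every coloring.

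Here we determine the exact number of colors that $k$ levels require on graphs of large degree and girth at least $2k+2$. Two levels reduce it from $\Delta+2$ to $\lfloor3\Delta/4\rfloor+2$, three levels reduce it to $\lfloor2\Delta/3\rfloor+2$, and no fixed number of levels reaches $\Delta/2+1$. The same thresholds hold asymptotically when only short odd cycles are excluded.

Several earlier papers are close to this work. McDonald (2015) studied the least number of vertices that must be recolored at once to connect all colorings. He showed that it is unbounded for fixed chromatic number, bounded it for several families using list coloring, and asked for general criteria. Alon et al. (2021) and De Meyer et al. (2025) count edges in two-colored subgraphs to rule out frozen colorings. We start from the same count, which shows that some move exists but does not show connectivity. De Meyer et al. also prove Kempe connectivity with about $(\Delta+\omega)/2$ colors, where $\omega$ is the clique number, for graphs with no induced odd cycle of length at least five. They conjecture it with about $5\Delta/9$ colors for triangle-free graphs. We know of no published connectivity theorem for all graphs of large girth with $c\Delta$ colors and $c<1$, even for Kempe changes of unrestricted size.

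## 2 Theory

Section 2.1 defines the truncated chain, and section 2.2 states the main results. All proofs are in the appendix.

### 2.1 Truncated Hierarchies

Let $G$ be a finite simple graph with $n$ vertices and maximum degree at most $\Delta$, and let $q\ge2$. A *coloring* always means a proper $q$-coloring. The target $\mu$ is any distribution that is positive on all colorings.

A *bridge* is a proper coloring of a subset of the vertices. The other vertices are its *holes*, and their number is its *level*. We write $\sigma-R$ for the bridge obtained from $\sigma$ by erasing the set $R$.

The chain $\mathbf P_k$ is the chain of Lin and Fisher with exact weights and with the levels above $k$ removed. Its states are the bridges of level at most $k$ that extend to a coloring. At a level $j<k$, with probability $b_j>0$, it erases a uniformly chosen colored vertex, if there is one. At a level $j\ge1$, with probability $f_j>0$, it fills a uniformly chosen hole from its conditional marginal under $\mu$. With the remaining probability, assumed positive, it stays in place, or performs a Gibbs update if $j=0$. As in the full hierarchy, detailed balance gives a stationary distribution whose restriction to level $0$ is proportional to $\mu$.

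**Lemma 1.** *For $k\ge1$, the chain $\mathbf P_k$ is ergodic if and only if any two colorings are joined by a sequence of colorings in which consecutive members differ on at most $k$ vertices.*

A *component* of a coloring or bridge consists of a pair of colors $\{a,b\}$ and a connected component of the subgraph induced by the vertices colored $a$ or $b$. The pair is part of the data, so every colored vertex lies in exactly $q-1$ components. Exchanging the two colors on a component $C$ of $\sigma$ gives $\sigma^C$. We call this Kempe change a *$k$-swap* if $C$ has at most $k$ vertices. Recoloring a single vertex is a $1$-swap.

### 2.2 Ergodicity Analysis

Define

$$q_k(\Delta)=\Big\lfloor\frac{k+1}{2k}\,\Delta\Big\rfloor+2 .$$

Thus $q\ge q_k(\Delta)$ is equivalent to

$$\frac{\Delta}{2}<\frac{k}{k+1}\,(q-1). \tag{1}$$

**Theorem 1.** *For every $k\ge1$ there is a $\Delta_0$ with the following properties.*

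*(S1) Let $\Delta\ge\Delta_0$ and $q\ge q_k(\Delta)$, and let $G$ have girth at least $2k+2$. Then any two colorings of $G$ are joined by at most $40k^2n^4$ $k$-swaps. In particular, $\mathbf P_k$ is ergodic.*

*(S2) For any $\Delta$ and $2\le q<q_k(\Delta)$, there are bipartite graphs of maximum degree at most $\Delta$ and arbitrarily large girth with a coloring that differs from every other coloring on more than $k$ vertices. On these graphs $\mathbf P_k$ is not ergodic.*

The threshold comes from a count. Summing over all components of a coloring, and noting that each edge lies in exactly one of them, gives

$$\sum_C|C|=(q-1)n,\qquad \sum_C e(C)=e(G)\le \frac{\Delta n}{2}. \tag{2}$$

Since $e(C)\ge|C|-1$, condition (1) forces a component with at most $k$ vertices. Theorem 1 says that as soon as this count guarantees a single $k$-swap, the $k$-swaps connect the entire space.

With slightly more colors, much less is required of the graph.

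**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$, the conclusion of (S1) holds whenever $\Delta\ge\Delta_0(k,\varepsilon)$, the graph $G$ has no odd cycle of length at most $\max\{3,k\}$, and*

$$q\ge\Big(\frac{k+1}{2k}+\varepsilon\Big)\Delta .$$

By (S2), the constant is optimal for every $k$. For $k\le4$, the theorem covers all triangle-free graphs.

## 3 Constructions

We now describe how two colorings are connected. The case $q\ge\Delta+2$ is classical, so in this section and its proofs we assume

$$\Delta/2<q-1\le\Delta .$$

The phrase "for large $\Delta$" refers to a bound that depends only on the named constants, never on $n$.

### 3.1 Loose Bridges

A color is *free* at a hole if no colored neighbor has it. A bridge is *loose* if every hole has at least

$$\ell=\lceil4\Delta/\ln\Delta\rceil$$

free colors. A *loose $k$-path* is a sequence of loose bridges in which each step erases a vertex, fills a hole, or performs a $k$-swap. Its bridges may have any number of holes.

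We use the following theorem of Molloy (2019), which sharpens a result of Johansson (1996).

**Theorem 3 (Molloy).** *For every $\xi>0$ and all sufficiently large $D$, a triangle-free graph of maximum degree at most $D$ can be properly colored from any lists of size at least $(1+\xi)D/\ln D$.*

**Lemma 2.** *Let $G$ be triangle-free and $\Delta$ large. If two colorings are joined by a loose $k$-path with $T$ steps, then they are joined by at most $(n+1)T$ $k$-swaps.*

The proof fills the holes of all the bridges along the path with one application of Theorem 3. It therefore suffices to join every coloring to the root by a loose $k$-path.

### 3.2 Thawing a Coloring

Initially, there may be no vertex whose erasure gives a loose bridge. We create such vertices by swapping many components at once.

For a family $\mathcal H$ of components of $\sigma$, let $V(\mathcal H)$ be the union of their vertex sets. The family is *$\delta$-dense* if it is nonempty and $|\mathcal H|\ge\delta\Delta|V(\mathcal H)|$.

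A family $\mathcal F$ is *matched* if the color pairs of any two members are equal or disjoint. Its *palette* $P(\mathcal F)$ is the union of these pairs. The members of a matched family are disjoint and can be swapped in any order. The result is denoted $\sigma^{\mathcal F}$.

**Lemma 3.** *For every $s\ge1$ and $\delta>0$ there is a $\lambda>0$ such that the following holds for every $\eta>0$ and large $\Delta$. Let $\sigma$ be a coloring of a graph with no odd cycle of length at most $\max\{3,s\}$. Let $\mathcal H$ be a $\delta$-dense family of components, each a tree with at most $s$ vertices. Then there are a matched family $\mathcal F\subseteq\mathcal H$ with $|P(\mathcal F)|\le\eta\Delta$ and vertex sets $\emptyset\ne W\subseteq M$ such that:*

*(a) the vertices of $M$ can be erased from $\sigma^{\mathcal F}$ one at a time, passing only through loose bridges;*

*(b) every hole of $\sigma-W$ has at least $\lambda\Delta$ free colors.*

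Two features allow this lemma to be applied repeatedly. (1) Statement (b) concerns the original coloring, so the swaps can be undone afterward. (2) The constant $\lambda$ does not depend on $\eta$. We can therefore use a palette too small to exhaust the free colors of holes created earlier.

### 3.3 Finding Swappable Families

The *width* of a bridge $y$ relative to $\sigma$ is the number of distinct colors that $y$ uses on colored vertices where it differs from $\sigma$. A family $\mathcal H$ is *$(k,\eta)$-swappable* if, for every matched $\mathcal F\subseteq\mathcal H$ with $|P(\mathcal F)|\le\eta\Delta$, one can pass from $\sigma$ to $\sigma^{\mathcal F}$ by at most $4kn^2$ $k$-swaps, through colorings of width at most $|P(\mathcal F)|+3$.

A family whose members have at most $k$ vertices is $(k,\eta)$-swappable for every $\eta$. For Theorem 2, this is all we need.

**Lemma 4.** *If $q\ge(\frac{k+1}{2k}+\varepsilon)\Delta$ and $\varepsilon\Delta\ge2$, then in any coloring of a nonempty graph, the components that are trees with at most $k$ vertices form an $(\varepsilon/4)$-dense family.*

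At the exact threshold, the count guarantees only $\Omega(n)$ such components, which is too few by a factor of order $\Delta$. We therefore swap components with $k+1$ vertices, although no single move can do so.

**Lemma 5.** *Let the girth be at least $2k+2$. Let $C$ and $C'$ be distinct components of a coloring $\tau$, each with at most $k+1$ vertices, that share a vertex. Then they share exactly one vertex. Moreover, $\tau^C$ and $\tau^{C'}$ are joined by at most $2k+1$ $k$-swaps, through colorings of width at most $3$ relative to $\tau$.*

A swap can thus be passed from one component to the next, much as a mobile defect moves in the kinetic model of Fredrickson and Andersen (1984). The original component is restored each time, so one small component can supply any number of swaps. Keeping routes open for them gives the following.

**Lemma 6.** *For every $k$ there are $\delta,\eta_0>0$ such that the following holds for large $\Delta$. If (1) holds, then every coloring of a nonempty graph of girth at least $2k+2$ has a $\delta$-dense, $(k,\eta_0)$-swappable family of components, each a tree with at most $k+1$ vertices.*

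### 3.4 Climbing to the Root

Take $s$ and $\delta$ from Lemma 4 (with $s=k$ and $\eta_0=1$) or from Lemma 6 (with $s=k+1$). Take $\lambda$ from Lemma 3, and set $\eta=\min\{\eta_0,\lambda/4\}$.

Fix a coloring $\sigma$ of $G$. Call a set $R$ *stable* if every hole of $\sigma-R$ has at least $\lambda\Delta$ free colors. The empty set is stable. Given a stable set $R\ne V(G)$, apply the lemmas to the restriction of $\sigma$ to $G-R$, obtaining $\mathcal F$, $M$ and $W$. Then perform four stages, starting from $\sigma-R$.

1. Swap $\mathcal F$, using the sequence provided by swappability.
2. Erase $M$ in the order given by Lemma 3(a).
3. Refill $M\setminus W$ in the reverse order, with the colors just erased.
4. Undo the swaps of stage 1 in reverse order, on the vertices that are still colored.

**Lemma 7.** *For large $\Delta$, these stages form a loose $k$-path from $\sigma-R$ to $\sigma-(R\cup W)$ with at most $10k^2n^2$ steps, and $R\cup W$ is stable.*

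After at most $n$ rounds, the path reaches the root.

## 4 Applications

We apply the results to the choice of depth and to cluster algorithms.

### 4.1 Choosing the Depth

Solving (1) for $k$ gives the number of levels to build.

**Corollary 1.** *Fix $\varepsilon>0$, let $\Delta$ be large, and let $q\ge(1/2+\varepsilon)\Delta$. The least $k\ge1$ for which $\mathbf P_k$ is ergodic on all graphs of maximum degree at most $\Delta$ and sufficiently large girth is*

$$k^*=\Big\lfloor\frac{\Delta}{2q-2-\Delta}\Big\rfloor+1,$$

*and girth $2k^*+2$ suffices. If $q\le\Delta/2+1$, there is no such $k$.*

For example, $0.8\Delta$ colors need two levels, $0.7\Delta$ colors need three, and $0.53\Delta$ colors need seventeen. Some restriction on the graph is necessary.

**Lemma 8.** *For every $k\ge1$ and $q\ge2$, there is a $q$-colorable graph of maximum degree at most $q+\sqrt{2q}$ on which $\mathbf P_k$ is not ergodic.*

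### 4.2 Cluster Algorithms

Our paths use only Kempe changes. They therefore also prove irreducibility for the zero-temperature algorithm of Wang et al. (1989), and for any flip dynamics in the style of Vigoda (2000) that allows all $k$-swaps.

**Corollary 2.** *Fix $0<\varepsilon\le1/3$ and let $\Delta$ be large.*

*(a) If $G$ is triangle-free and $q\ge(5/8+\varepsilon)\Delta$, all colorings are connected by $4$-swaps.*

*(b) If $G$ has no odd cycle of length at most $\lceil1/\varepsilon\rceil$ and $q\ge(1/2+\varepsilon)\Delta$, all colorings are connected by $\lceil1/\varepsilon\rceil$-swaps. The constant $1/2$ cannot be lowered by excluding odd cycles up to any fixed length, even if swaps of every size are allowed.*

De Meyer et al. (2025, Conjecture 2) predict Kempe connectivity for $q\ge\lceil\omega/3+2(\Delta+1)/3\rceil$. Since $5/8<2/3$, part (a) goes below this bound for triangle-free graphs of large degree, using moves of constant size. It does not reach the constant $5/9$ that they conjecture for triangle-free graphs.

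## 5 Conclusion

On graphs of large degree and girth at least $2k+2$, a hierarchy with $k$ levels is always ergodic exactly when there are at least $\lfloor(k+1)\Delta/(2k)\rfloor+2$ colors. We do not know whether this remains true for small degrees, or how far the girth bound can be lowered.

Our results give ergodicity and polynomial diameter, but no bound on the mixing time. Rapid mixing should not be expected in general, because approximate counting of colorings is NP-hard on triangle-free graphs for even $q$ with $4\le q<\Delta$ (Galanis et al., 2015).

## References

N. Alon, R. Briceño, N. Chandgotia, A. Magazinov, and Y. Spinka. Mixing properties of colourings of the $\mathbb Z^d$ lattice. *Combinatorics, Probability and Computing*, 30, 2021.

M. Bonamy, N. Bousquet, C. Feghali, and M. Johnson. On a conjecture of Mohar concerning Kempe equivalence of regular graphs. *Journal of Combinatorial Theory, Series B*, 135, 2019.

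L. De Meyer, C. Legrand-Duchesne, J. León, T. Planken, and Y. Tamitegama. A recolouring version of a conjecture of Reed. arXiv:2502.10147, 2025.

P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 13, 1982.

T. Emden-Weinert, S. Hougardy, and B. Kreuter. Uniquely colourable graphs and the hardness of colouring graphs of large girth. *Combinatorics, Probability and Computing*, 7, 1998.

C. Feghali, M. Johnson, and D. Paulusma. A reconfigurations analogue of Brooks' theorem and its consequences. *Journal of Graph Theory*, 83, 2016.

C. Feghali, M. Johnson, and D. Paulusma. Kempe equivalence of colourings of cubic graphs. *European Journal of Combinatorics*, 59, 2017.

G. H. Fredrickson and H. C. Andersen. Kinetic Ising model of the glass transition. *Physical Review Letters*, 53, 1984.

A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *Journal of the ACM*, 62, 2015.

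E. Hurley and F. Pirot. Uniformly random colourings of sparse graphs. arXiv:2303.15367, 2023.

M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures & Algorithms*, 7, 1995.

A. Johansson. Asymptotic choice number for triangle free graphs. DIMACS technical report, 1996.

D. Lin and J. Fisher. Efficient sampling from combinatorial space via bridging. In *Proc. of AISTATS*, 2012.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

D. C. McDonald. Connectedness and Hamiltonicity of graphs on vertex colorings. arXiv:1507.05344, 2015.

M. Molloy. The list chromatic number of graphs with small clique number. *Journal of Combinatorial Theory, Series B*, 134, 2019.

E. Vigoda. Improved bounds for sampling colorings. *Journal of Mathematical Physics*, 41, 2000.

J.-S. Wang, R. H. Swendsen, and R. Kotecký. Antiferromagnetic Potts models. *Physical Review Letters*, 63, 1989.

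## Appendix: Proofs

### A.1 Proof of Lemma 1

Every state has positive holding probability, so only irreducibility is at issue. Every state communicates with each of its completions. Two colorings that differ on at most $k$ vertices are completions of a common state. This proves sufficiency.

Conversely, two completions of one state differ on at most $k$ vertices. Two states related by an erasure or a filling have a common completion, and a Gibbs update changes at most one vertex. Any trajectory between two colorings therefore yields a sequence of the required kind. ∎

### A.2 Proof of Lemma 2

Let the path be $y_0,\dots,y_T$, where step $t$ leads from $y_{t-1}$ to $y_t$. The *colors of a step* are the two swapped colors, or the color of the vertex that is erased or filled.

Define a graph $\Gamma$ whose vertices are the pairs $(v,t)$ with $v$ a hole of $y_t$. Join $(v,t)$ to $(u,t')$ when $uv\in E(G)$ and $|t-t'|\le1$. The graph $\Gamma$ has maximum degree at most $3\Delta$. It is triangle-free because it maps homomorphically to $G$.

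Give $(v,t)$ the list of colors free at $v$ in $y_t$, excluding the colors of steps $t$ and $t+1$. Each list has at least $\ell-4$ colors. For large $\Delta$, Theorem 3 gives a proper coloring $\phi$ of $\Gamma$ from these lists. Filling each hole $v$ of $y_t$ with $\phi(v,t)$ yields a coloring $x_t$ of $G$, with $x_0=y_0$ and $x_T=y_T$.

We connect $x_{t-1}$ to $x_t$ by at most $n+1$ swaps. The construction is symmetric under time reversal, so we may assume that step $t$ is a swap or an erasure.

If it is a swap, no hole has received either of its colors in $x_{t-1}$. The swapped component is therefore also a component of $x_{t-1}$, and we swap it. If it is an erasure, we do nothing yet.

The current coloring now extends $y_t$. Each hole $u$ of $y_t$ either has color $\phi(u,t-1)$ or is the erased vertex and has the color of step $t$. Recolor the holes $v$ of $y_t$ to $\phi(v,t)$, one at a time. The color $\phi(v,t)$ is free in $y_t$ and is not a color of step $t$. It also differs from $\phi(u,t-1)$ and $\phi(u,t)$ for every neighbor $u$ for which these are defined. Every recoloring is therefore proper. ∎

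### A.3 Proof of Lemma 3

We use a standard pruning fact. If a nonempty family $\mathcal A$ satisfies $|\mathcal A|\ge d|V(\mathcal A)|$ with $d>0$, then it has a nonempty subfamily in which every covered vertex lies in at least $d$ members. Indeed, repeatedly deleting a vertex that lies in fewer than $d$ members, together with those members, removes fewer than $d|V(\mathcal A)|$ members in total.

Assume without loss of generality that $\delta\le1$, and set

$$\delta_1=\frac{\delta}{s!\,s^s},\qquad \lambda=\frac{\delta_1}{2s}.$$

**Step 1: a regular subfamily.** Number the vertices of each tree in $\mathcal H$ in breadth-first order, starting from a non-leaf if the tree has at least three vertices. Every vertex except the first has exactly one earlier neighbor, its *parent*. The later neighbors of a vertex are its *children*.

There are at most $s!$ numbered trees of this kind. Keep the members of the most frequent type, and let $t$ be their number of vertices. Give each vertex $v$ an independent uniform *rank* $r(v)\in\{1,\dots,t\}$, and keep the members whose numbering agrees with the ranks. For some choice of ranks, at least $\delta_1\Delta|V(\mathcal H)|$ members remain. Pruning gives a nonempty family $\mathcal K$ in which every covered vertex lies in at least $\delta_1\Delta$ members.

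For $a\ne\sigma(v)$, write $C(v,a)$ for the $\{\sigma(v),a\}$-component through $v$. For $v\in V(\mathcal K)$, set

$$L(v)=\{a: C(v,a)\in\mathcal K\},\qquad\text{so that } |L(v)|\ge\delta_1\Delta .$$

*Claim. Let $u$ be the parent of $v$ in some member of $\mathcal K$, and let $b\in L(u)$. Then $C(u,b)$ contains no neighbor of $v$ with color $b$.*

Suppose that $z$ is such a neighbor. Then $\sigma(v)\notin\{\sigma(u),b\}$, so $v\notin C(u,b)$. The path from $u$ to $z$ in $C(u,b)$ has odd length, and together with $v$ it forms an odd cycle. If $t=2$, this cycle is a triangle. If $t\ge3$, a parent is never a leaf. Since $u$ has the same position in every member of $\mathcal K$ containing it, $u$ is not a leaf of $C(u,b)$. The path therefore omits a vertex of $C(u,b)$, and the cycle has length at most $t\le s$. Both cases are excluded by hypothesis, which proves the claim.

**Step 2: random swaps.** Put

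$$\rho=\delta_1/2,\qquad m=\big\lfloor\tfrac12\min\{\eta,\delta_1/8\}\,\Delta\big\rfloor .$$

Perform $m$ independent trials. Each trial draws an ordered pair $(a,b)$ uniformly from $\{1,\dots,q\}^2$. It then selects each member of $\mathcal K$ with color pair $\{a,b\}$ independently with probability $\rho$. If $a=b$, it selects nothing.

A trial is *clean* if no other trial draws either of its colors. Given its own outcome, a trial is clean with probability at least $1-4m/q\ge1/2$. Let $\mathcal F$ consist of the members selected in clean trials. This family is matched, and $|P(\mathcal F)|\le2m\le\eta\Delta$.

Call $a\in L(v)$ *open at $v$* if every neighbor of $v$ with color $a$ in $\sigma^{\mathcal F}$ is a child of $v$ in $C(v,a)$. We show that, for each $v\in V(\mathcal K)$,

$$\Pr(v\text{ has fewer than }\ell\text{ open colors})\le e^{-c\Delta}, \tag{3}$$

where $c>0$ depends only on $s,\delta,\eta$.

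If $r(v)=1$, every color in $L(v)\setminus P(\mathcal F)$ is open. There are at least $\delta_1\Delta/2\ge\ell$ such colors.

Suppose that $r(v)>1$. For $a\in L(v)$, let $u_a$ be the parent of $v$ in $C(v,a)$, so that $\sigma(u_a)=a$. Say that a trial with pair $(a,b)$ *serves* $v$ if:

- it is clean, $a\in L(v)$, and $b\in L(u_a)$;
- it selects $C(u_a,b)$;
- it selects no member containing a neighbor of $v$ whose color under $\sigma$ is $b$.

In that case $u_a$ loses the color $a$ and no neighbor of $v$ gains it, so $a$ is open. Different serving trials open different colors.

Let $N_b$ be the number of neighbors of $v$ with color $b$ under $\sigma$. By the claim, the last two conditions depend on disjoint sets of selections. Since $\sum_bN_b\le\Delta$, a trial serves $v$ with probability at least

$$\frac1{2q^2}\sum_{a\in L(v)}\ \sum_{b\in L(u_a)}\rho(1-\rho N_b)
\ \ge\ \frac{\delta_1\Delta\cdot\rho(\delta_1-\rho)\Delta}{2q^2}
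\ \ge\ \frac{\delta_1^3}{32}.$$

Let $Y$ be the number of serving trials. Changing one trial affects the others only through their cleanliness. Each of its two old colors can make at most one other trial become clean, and each new color can make at most one other trial cease to be clean. Hence $Y$ changes by at most $5$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr(Y\le\mathbb EY-x)\le \exp\big(-2x^2/(25m)\big).$$

Take $x=\delta_1^3m/64$. This is linear in $\Delta$, while $\ell=o(\Delta)$, so (3) follows.

**Step 3: erasure.** Let $M$ be the set of $v\in V(\mathcal K)$ such that every vertex of $V(\mathcal K)$ within graph distance $s-r(v)$ of $v$ has at least $\ell$ open colors. A child of $v$ is adjacent to $v$ and has larger rank. Thus, if $v\in M$, all its children in all members of $\mathcal K$ belong to $M$.

Erase $M$ from $\sigma^{\mathcal F}$ in order of decreasing rank. When $v$ is erased, its children are already holes, so its open colors are free. Later erasures keep them free. This proves (a) for every outcome of the trials.

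By (3), for each $v\in V(\mathcal K)$ and large $\Delta$,

$$\Pr(v\notin M)\le(\Delta+1)^se^{-c\Delta}\le\frac1{2s}.$$

For some outcome, therefore, at least half of the members of $\mathcal K$ lie inside $M$. Since $|\mathcal K|\ge\delta_1\Delta|V(\mathcal K)|/s$, these members form a $\lambda$-dense family. Prune it with $d=\lambda\Delta$, and let $W$ be the set of vertices still covered.

Each $v\in W$ has at least $\lambda\Delta$ colors $a$ with $C(v,a)\subseteq W$. The component $C(v,a)$ contains every neighbor of $v$ with color $a$, so these colors are free in $\sigma-W$. This proves (b). ∎

### A.4 Proof of Lemma 4

The quantity $|C|-e(C)$ equals $1$ for a tree and is at most $0$ for any other component. By (2), at least $(q-1-\Delta/2)n$ components are trees, and at most $(q-1)n/(k+1)$ components have more than $k$ vertices. The number of trees with at most $k$ vertices is therefore at least

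$$\Big(\frac{k}{k+1}(q-1)-\frac\Delta2\Big)n\ \ge\ \frac{k}{k+1}(\varepsilon\Delta-1)\,n\ \ge\ \frac{\varepsilon\Delta n}{4}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $u$ be a common vertex, with color $a$. The color pairs of $C$ and $C'$ are $\{a,b\}$ and $\{a,c\}$ for some $b\ne c$.

The union of $C$ and $C'$ is connected and has at most $2k+1$ vertices, so it induces a tree. The intersection of two subtrees is connected. Here all its vertices have color $a$, so it equals $\{u\}$. There is also no edge between $C-u$ and $C'-u$, since such an edge would close a cycle.

In $\tau^C$ the vertex $u$ has color $b$, and no other changed vertex lies in or is adjacent to $C'-u$. The connected pieces of $C'-u$ are therefore $\{a,c\}$-components of $\tau^C$. They have at most $k$ vertices in total. Swapping them gives a coloring in which both $C-u$ and $C'-u$ are swapped and $u$ has color $b$.

Symmetrically, at most $k$ swaps lead from $\tau^{C'}$ to the same assignment, except that $u$ has color $c$. These two colorings differ by a $1$-swap. Throughout, changed vertices use only the colors $a,b,c$. ∎

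### A.6 Proof of Lemma 6

Let $\sigma$ be the coloring, and set

$$\theta=\frac1{4(k+1)},\qquad \delta=\frac{\theta^5}{4},\qquad \eta_0=\frac{\theta^4}{5}.$$

Call a component *small* if it has at most $k$ vertices and *critical* if it has exactly $k+1$. By the girth assumption, both kinds are trees. A family is *connected* if any two members are joined by a chain of members in which consecutive ones intersect.

**Step 1: a small component next to many critical ones.** By (1) and (2),

$$\sum_C(|C|-1)\le\frac{\Delta n}2<\frac{k}{k+1}\sum_C|C|,$$

so $\sum_C(|C|-k-1)<0$. Let $N$ be the number of small components. It follows that $N\ge1$ and

$$\sum_{|C|\ge k+2}(|C|-k-1)\le kN .$$

For $|C|\ge k+2$ we have $|C|\le(k+2)(|C|-k-1)$. Hence

$$\sum_{C\text{ not critical}}|C|\le k(k+3)N. \tag{4}$$

Start with all vertices and all critical components. Repeatedly delete a vertex that lies in fewer than $\theta\Delta$ remaining critical components, together with those components. Let $Z$ be the set of deleted vertices. The critical components meeting $Z$ are exactly the deleted ones, and their sizes sum to at most $(k+1)\theta\Delta|Z|=\Delta|Z|/4$. Every vertex lies in $q-1>\Delta/2$ components, so (4) gives

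$$N\ge\frac{\Delta|Z|}{4k(k+3)}\ge\delta\Delta|Z| .$$

If all small components lie inside $Z$, they form the required family.

Otherwise, some small component $S$ contains a vertex $u_0\notin Z$. Let $\mathcal C$ be the maximal connected family of remaining critical components that covers $u_0$, and put $U=V(\mathcal C)$. Every vertex of $U$ lies in at least $\theta\Delta$ members of $\mathcal C$, and by Lemma 5 these members meet nowhere else. Consequently,

$$|U|\ge\theta\Delta,\qquad |\mathcal C|\ge\frac{\theta\Delta|U|}{k+1}=4\theta^2\Delta|U| .$$

**Step 2: a sparse network of routes.** Put $J=\lfloor\theta^4\Delta/2\rfloor$. Mark each vertex of $U$ independently with probability $\theta^3$. For $u\in U$, count the members of $\mathcal C$ through $u$ that contain a marked vertex other than $u$. This is a sum of independent indicators with mean at least $\theta^4\Delta$. By the Chernoff bound, it is less than $J$ with probability at most $e^{-\theta^4\Delta/8}$.

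Let $B$ consist of the marked vertices, the vertices whose count is less than $J$, and $u_0$. For large $\Delta$ we have $\mathbb E|B|\le2\theta^3|U|$. Fix an outcome with $|B|\le2\theta^3|U|$. Every $u\in U$ now lies in at least $J$ members of $\mathcal C$ that meet $B$. Fix $J$ of them and call them the *entrances* of $u$.

We connect $B$ by the usual argument for connected dominating sets (Duchet and Meyniel, 1982). Consider the connected graph on $U$ in which two vertices are adjacent if they lie in a common member of $\mathcal C$. The set $B$ dominates this graph, so the pairs in $B$ at distance at most three form a connected graph on $B$. A spanning tree gives a connected family $\mathcal T$ that covers $B$ and consists of $S$ and at most $3(|B|-1)$ members of $\mathcal C$. In particular, $|\mathcal T|\le6\theta^3|U|$.

Say that components $C$ and $D$ *interfere* if they share a vertex, or if some edge $xy$ with $x\in C$ and $y\in D$ satisfies $\sigma^C(x)=\sigma^D(y)$. We need three facts.

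(i) The color pairs of interfering components intersect.

(ii) A component $C$ with at most $k+1$ vertices interferes with at most $(k+1)(q-1)+(k+1)\Delta\le\Delta/(2\theta)$ components. For the second term, note that $y$ and the color $\sigma^C(x)$ determine $D$.

(iii) If $\mathcal F'$ is matched and no member interferes with $C$, then $C$ is also a component of $\sigma^{\mathcal F'}$. Indeed, its vertices keep their colors. Suppose that a neighbor $y\notin C$ of some $x\in C$ has color $\sigma^C(x)$ in $\sigma^{\mathcal F'}$. If $y$ were unchanged it would belong to $C$, and if it were changed its member of $\mathcal F'$ would interfere with $C$.

Let $\mathcal C_1$ consist of the members of $\mathcal C$ that interfere with no member of $\mathcal T$. By (ii),

$$|\mathcal C_1|\ge4\theta^2\Delta|U|-6\theta^3|U|\cdot\frac{\Delta}{2\theta}=\theta^2\Delta|U| .$$

**Step 3: keeping entrances available.** For each $C\in\mathcal C_1$, fix a vertex $u(C)\in C$. Keep each member of $\mathcal C_1$ independently with probability $p=\theta^3/2$. An entrance $E$ of $u(C)$ is *blocked for $C$* if it interferes with some kept $D\ne C$ that has the same color pair as $C$.

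By (ii), there are at most $|U|J\Delta/(2\theta)$ triples $(u,E,D)$ in which $E$ is an entrance of $u$ and $D$ interferes with $E$. Each triple is relevant to at most one $C$, namely the component through $u$ with the color pair of $D$. The expected number of pairs $(C,E)$, with $C$ kept and $E$ blocked for $C$, is therefore at most $p^2|U|J\Delta/(2\theta)$.

Let $\mathcal H$ consist of the kept members with fewer than $J/2$ blocked entrances. Then

$$\mathbb E|\mathcal H|\ \ge\ p\,\theta^2\Delta|U|-\frac{p^2\Delta|U|}{\theta}\ =\ \delta\Delta|U| .$$

Fix an outcome with $|\mathcal H|\ge\delta\Delta|U|$. This family is $\delta$-dense.

**Step 4: swappability.** Let $\mathcal F\subseteq\mathcal H$ be matched, with palette $P$ of size at most $\eta_0\Delta$. For large $\Delta$, we have $|P|<J/2$. We swap the members of $\mathcal F$ one after another. Suppose that we have reached $\tau=\sigma^{\mathcal F'}$ for some $\mathcal F'\subset\mathcal F$, and let $C\in\mathcal F\setminus\mathcal F'$.

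Let $a=\sigma(u(C))$. The entrances of $u(C)$ have color pairs $\{a,c\}$ with distinct colors $c$, and more than $J/2$ of them are not blocked for $C$. Choose such an entrance $E$ with $c\notin P$.

By (i), a member of $\mathcal F'$ that interferes with $E$ would have $a$ in its pair. It would then have the same pair as $C$ and would block $E$. So no member of $\mathcal F'$ interferes with $E$. None interferes with $C$, because $\mathcal F$ is matched. None interferes with a member of $\mathcal T$, because $\mathcal F\subseteq\mathcal C_1$. By (iii), all members of $\mathcal T\cup\{E,C\}$ are components of $\tau$.

This family is connected, since $E$ meets both $C$ and $B$. Take a shortest chain $S=D_0,D_1,\dots,D_h=C$ in it. The common vertices of consecutive members are distinct, so $h\le n$. Swap the small component $S$, and apply Lemma 5 along the chain:

$$\tau\ \to\ \tau^{D_0}\ \to\ \tau^{D_1}\ \to\ \cdots\ \to\ \tau^{D_h}=\sigma^{\mathcal F'\cup\{C\}} .$$

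This takes at most $1+(2k+1)n\le4kn$ $k$-swaps, and the width relative to $\sigma$ never exceeds $|P|+3$. Since $|\mathcal F|\le n$, the family $\mathcal H$ is $(k,\eta_0)$-swappable. ∎

### A.7 Proof of Lemma 7

Stage 4 is well defined. When a coloring of $G-R$ is restricted to $G-R-W$, a component $C$ splits into the connected pieces of $C-W$, each of which is a component of the restriction. A $k$-swap thus restricts to at most $k$ successive $k$-swaps with the same color pair.

The stages therefore end at $\sigma-(R\cup W)$, after at most

$$4kn^2+2n+4k^2n^2\le10k^2n^2$$

steps. Every bridge along the way has width at most $\eta\Delta+5$ relative to $\sigma$.

The set $R\cup W$ is stable. For vertices of $W$ this is Lemma 3(b). For vertices of $R$, erasing $W$ can only add free colors.

It remains to check looseness. A hole in $R$ always has at least

$$\lambda\Delta-\eta\Delta-5\ge\ell$$

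free colors. The same bound holds for holes in $W$ during stages 3 and 4, when all of $R\cup W$ is erased. During stage 2, Lemma 3(a) covers the holes in $M$. During stage 3, as long as $v\in M\setminus W$ is a hole, so is every vertex erased before it. Thus $v$ has all the free colors it had at its erasure. ∎

### A.8 Proof of Theorem 1 (S1) and Theorem 2

If $q\ge\Delta+2$, we use the classical argument. Process the vertices in order. For each vertex, first recolor every neighbor that holds its target color, and then give it that color. Vertices already processed are never disturbed, and at most $n^2$ single-vertex changes are used.

Otherwise, the standing assumption of section 3 holds for large $\Delta$, and colorings exist by Theorem 3. The hypotheses on degrees and cycles pass to every subgraph $G-R$. Lemma 6 (for Theorem 1) or Lemma 4 (for Theorem 2), followed by Lemma 3, therefore applies in every round with the same constants.

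Each round enlarges $R$. By Lemma 7, every coloring is joined to the root by a loose $k$-path with at most $10k^2n^3$ steps. Concatenate the path of one coloring with the reversed path of the other. Lemma 2 gives a sequence of at most $20k^2n^3(n+1)\le40k^2n^4$ $k$-swaps, and Lemma 1 gives ergodicity. ∎

### A.9 Proof of Theorem 1 (S2)

The hypothesis says that $2k(q-1)/(k+1)\le\Delta$.

**The base graph.** Take color classes $V_1,\dots,V_q$, each with $k+1$ vertices arranged in a cyclic order. For each $a$, go through the other $q-1$ colors and assign to each the next two vertices of $V_a$. Every vertex is assigned at least $\lfloor2(q-1)/(k+1)\rfloor$ times.

For each pair $\{a,b\}$, cover $V_a\cup V_b$ by two disjoint paths, each with $k+1$ vertices alternating between the classes. Choose the four ends to be the two vertices of $V_a$ assigned to $b$ and the two vertices of $V_b$ assigned to $a$. If $k+1$ is even, each path has one end in each class. If $k+1$ is odd, one path has both ends in $V_a$ and the other has both ends in $V_b$.

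The resulting graph has maximum degree at most

$$2(q-1)-\Big\lfloor\frac{2(q-1)}{k+1}\Big\rfloor=\Big\lceil\frac{2k(q-1)}{k+1}\Big\rceil\le\Delta ,$$

and every component of its coloring is a path with $k+1$ vertices.

**Increasing the girth.** We use a standard covering graph. Replace $(V,E)$ by the graph on $V\times\mathbb Z_2^E$ in which $(u,z)$ is adjacent to $(v,z+\mathbf 1_e)$ for each edge $e=uv$. A cycle in this graph projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of such a walk contain a cycle. The new graph is therefore bipartite, and its girth is at least twice the old girth.

Degrees are preserved, the coloring lifts, and each path lifts to disjoint copies of itself. Iterating gives a graph of arbitrarily large girth, in particular greater than $k$, with a coloring $\sigma$ whose components all have $k+1$ vertices.

**Isolation.** Suppose that a coloring $\sigma'$ differs from $\sigma$ on a nonempty set $D$ of at most $k$ vertices. Then $D$ induces a forest. For $v\in D$, draw an arc from $v$ to each neighbor $u$ with $\sigma(u)=\sigma'(v)$. Since $\sigma'$ is proper, every such $u$ lies in $D$.

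Let $Q\subseteq D$ be a strongly connected class with no outgoing arc. In a forest, every arc inside a strongly connected class is accompanied by its reverse. Every arc $v\to u$ in $Q$ therefore satisfies both $\sigma(u)=\sigma'(v)$ and $\sigma'(u)=\sigma(v)$.

Fix $v\in Q$. By induction on the distance from $v$, the class $Q$ contains the entire $\{\sigma(v),\sigma'(v)\}$-component of $\sigma$ through $v$. Thus $|D|\ge k+1$, a contradiction.

Other colorings exist, since the colors can be permuted. By Lemma 1, $\mathbf P_k$ is not ergodic. ∎

### A.10 Proofs for Section 4

**Corollary 1.** Condition (1) is equivalent to $k(2q-2-\Delta)>\Delta$. It has no solution if $q\le\Delta/2+1$, and otherwise its least solution is $k^*$. For $q\ge(1/2+\varepsilon)\Delta$ and large $\Delta$, we have $k^*\le1/\varepsilon+1$. Only finitely many values of $k$ arise, so Theorem 1 applies with a bound on $\Delta$ that depends only on $\varepsilon$. ∎

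**Lemma 8.** We use a clique gadget as in Emden-Weinert et al. (1998). Let $G_0$ be given by (S2) with $\Delta=2(q-1)$, and put $r=\lceil\sqrt{2q}\rceil$. Replace each vertex $v$ by a clique on $q-1$ vertices completely joined to an independent set $I_v$ of size $r$. Distribute the edges at $v$ evenly over $I_v$. All degrees are at most $q-1+r\le q+\sqrt{2q}$.

In any coloring, each $I_v$ is monochromatic, and reading off these colors maps the colorings of the new graph onto those of $G_0$. A change on at most $k$ vertices maps to a change on at most $k$ vertices. By Lemma 1, ergodicity on the new graph would imply ergodicity on $G_0$. ∎

**Corollary 2.** Part (a) is Theorem 2 with $k=4$. The first statement of (b) is Theorem 2 with $k=\lceil1/\varepsilon\rceil$ and with $\varepsilon/2$ in place of $\varepsilon$.

For optimality, let $q\ge4$, let $g\ge3$ be odd, and take the tensor product $K_q\times C_g$. The cases $g=3$ and $g=5$ appear in De Meyer et al. (2025). This graph is $2(q-1)$-regular, and it has no odd cycle shorter than $g$ because it maps homomorphically to $C_g$.

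Color it by the first coordinate. Every two color classes induce a single cycle, so Kempe changes can only permute the $q$ colors. The graph also has a coloring with just three colors, inherited from $C_g$, and this coloring cannot be reached. ∎
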